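# Beyond Averaging: An Asymptotically Energy-Optimal Design for Wide, Delocalized Optical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in Optical Neural Networks (ONNs) is commonly suppressed by repeating each layer and averaging. We ask how much optical energy is actually necessary. Our model consists of passive linear optics, additive white Gaussian noise at modulators and detectors, and noiseless electronic cells with boundedly many ports. The Neural Network (NN) to be implemented has fixed depth, bounded weight norms, smooth activation functions, and standard Gaussian input.

We first give a design that predicts all activations with dim light, checks all layers at once with one bright reflection, and then corrects the prediction. As $\epsilon\to0$, it reaches mean squared error $\epsilon^2$ with energy at most $(\sigma_*^2\Gamma^2+o(1))/\epsilon^2$, both per unit of width. Here $\sigma_*$ is an explicit noise level and $\Gamma$ is an explicit sum over the neurons.

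We then prove a matching lower bound for delocalized NNs, a class that almost surely contains those with Gaussian or random rotation weights. The bound allows arbitrary codes and feedback. It holds when the width tends to infinity before $\epsilon\to0$, with the number of rounds and the signal range bounded independently of the width.

For NNs with random rotation weights, no biases and a normalized activation function, this determines exactly when averaging is asymptotically optimal. With seven layers and normalized $\tanh$ activations, averaging needs more than $4.7$ times the minimum energy.

## 1. Introduction

Most of the work in evaluating an NN goes into products of dense matrices and vectors. Light performs such a product simply by propagating through a passive interferometer [2]. Energy is then spent per neuron rather than per weight, which makes ONNs attractive for very wide networks [3]. The result is analog, however, and how much light must be spent depends on the accuracy required.

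### 1.1. Noise in ONNs

Kosmella, Stabile and Sanders [1] model an ONN with two sources of Additive White Gaussian Noise (AWGN). One, of level $\sigma_{\mathrm a}$, enters when an activation is put on light. The other, of level $\sigma_{\mathrm w}$, enters with the weighted addition. We use their optical/electrical/optical setting, in which the electronics between two optical stages are noiseless.

### 1.2. Noise-resistant designs for ONNs

Two designs are analyzed in [1]. Design A is a tree of copies of the layers. It approximates any NN with Lipschitz activations, with a sufficient number of components that grows at least exponentially in the depth. Design B repeats each layer and averages, and is analyzed for linear NNs. How many components are *necessary* is left open there.

Repetition goes back to von Neumann [4]. Garg et al. [5] tune the amount of repetition per layer numerically, and Hamerly et al. [3] estimate by simulation the shot-noise limit of a layer-by-layer architecture. In these schemes the cost of error $\epsilon$ is of order $\epsilon^{-2}$.

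Coding suggests that much less might suffice. Residue number systems have been proposed for precise analog NNs [6], and grid codes let noisy neurons evaluate Boolean formulas with polylogarithmic overhead [7]. Converses that compare a rate–distortion function with a capacity, as in [8], grow only like $\log(1/\epsilon)$ and do not exclude such savings. The closest precedents for our lower bound concern linear systems: Elias [9] bounds the signal-to-noise ratio of linear networks of Gaussian channels, and Mullis and Roberts [10] minimize the roundoff noise of linear filters through products of signal levels and noise gains.

### 1.3. Summary of results

We consider NNs of fixed depth with bounded weight norms, activation functions with two bounded derivatives, and standard Gaussian input. To each such NN we attach a number $\Gamma$, which sums signal size times output sensitivity over the neurons, after the mean slope of every activation function has been removed.

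Theorem 1 shows that a new design, Design C, reaches error $\epsilon$ with energy $(\sigma_*^2\Gamma^2+o(1))/\epsilon^2$, uniformly in the width. Here
$$
\sigma_*^2=\min_{0\le\theta\le1}\frac{4(\sigma_{\mathrm w}^2+\theta^2\sigma_{\mathrm a}^2)}{(1+\theta)^2}
=\begin{cases}\sigma_{\mathrm w}^2+\sigma_{\mathrm a}^2,&\sigma_{\mathrm a}\le\sigma_{\mathrm w},\\[1mm] \dfrac{4\sigma_{\mathrm w}^2\sigma_{\mathrm a}^2}{\sigma_{\mathrm w}^2+\sigma_{\mathrm a}^2},&\sigma_{\mathrm a}>\sigma_{\mathrm w}.\end{cases}\tag{1}
$$

Theorem 2 shows that, for delocalized NNs, no design with passive optics does better to leading order. A competing design may use unrelated weights, digital codes, memory and feedback. Its hardware per neuron, number of rounds and signal range must stay bounded as the width grows, and the width tends to infinity first. In this regime the $\epsilon^{-2}$ law is therefore unavoidable, and its exact constant is $\sigma_*^2\Gamma^2$.

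Propositions 1 and 2 verify delocalization for random weights and compare the optimum with Design B.

Several ingredients are borrowed. Removing the mean slope is Bussgang's decomposition [11]. Predicting and correcting is iterative refinement, used for analog hardware in [12] with a digitally computed residual. Amplifying a small correction before sending it is the idea of Schalkwijk and Kailath [13]. Reflections in a subspace also attain lower bounds in quantum query complexity [14]. The lower bound uses second derivatives in the manner of Chatterjee [15], and separates concentrated from spread-out vectors in the manner of Lions [16].

### 1.4. Outline of the paper

Section 2 defines the model. Section 3 presents and analyzes Design C, and Section 4 proves the lower bound. Section 5 treats random NNs, and Section 6 concludes. A smoothing lemma and the calculations for random NNs are proved in the Appendix.

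## 2. Model

### 2.1. Feed-forward nonlinear NNs

Fix a depth $L\ge1$ and a constant $\Lambda$. An NN has layers $0,\dots,L$, and its *width* $n$ is the size of its largest layer. It computes
$$
y^{(0)}=x,\qquad u^{(\ell)}=W^{(\ell)}y^{(\ell-1)}+b^{(\ell)},\qquad \Psi(x)=u^{(L)},
$$
where $y_v=f_v(u_v)$ for each hidden neuron $v$. For input and output neurons we put $u_v=y_v$. Throughout, we assume
$$
\|W^{(\ell)}\|_{\mathrm{op}}\le\Lambda,\qquad f_v\in C^2,\qquad |f_v'|,|f_v''|\le\Lambda,\qquad x\sim\mathrm{Normal}(0,I).\tag{2}
$$
The biases are arbitrary. Define
$$
a_v=\nabla_xu_v,\qquad c_v=\frac{\partial\Psi}{\partial y_v},\qquad \alpha_v=\mathbb E f_v'(u_v),\qquad \rho_v=f_v'(u_v)-\alpha_v,
$$
the last two for hidden neurons only. Note that $\mathbb E\rho_v=0$.

Every neuron outside the last layer has a *source terminal*, and every neuron outside the first has a *sink terminal*. A terminal $t$ has a centered *signal* $X_t$ and a vector-valued *sensitivity* $k_t$:

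| Terminal $t$ | $X_t$, before subtracting its mean | $k_t$ |
|---|---|---|
| source of input neuron $v$ | $x_v$ | $c_v$ |
| source of hidden neuron $v$ | $f_v(u_v)-\alpha_vu_v$ | $c_v$ |
| sink of hidden neuron $v$ | $u_v$ | $\rho_vc_v$ |
| sink of output neuron $v$ | $u_v$ | $c_v=e_v$ |

Here $e_v$ is a standard basis vector. Put
$$
s_t^2=\mathbb EX_t^2,\qquad \lambda_t^2=\mathbb E\|k_t\|^2,\qquad \Gamma(\Psi)=\frac1{2n}\sum_ts_t\lambda_t.\tag{3}
$$
All $s_t$ and $\lambda_t$ are bounded in terms of $L$ and $\Lambda$.

### 2.2. Designs for ONNs

Fix $\sigma_{\mathrm w}>0$ and $\sigma_{\mathrm a}\ge0$. A *$K$-design* consists of at most $Kn$ electronic *cells* joined by optics. Each cell owns at most $K$ *ports*. A port is an input coordinate, an output coordinate, a modulator or a detector, and it belongs to exactly one cell.

Each modulator and detector is used once, in one of $K$ rounds. The vector $z$ of modulator values and the vector $r$ of detector readings satisfy
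$$
r=A(z+\sigma_{\mathrm a}N_{\mathrm a})+\sigma_{\mathrm w}N_{\mathrm w},\qquad\|A\|_{\mathrm{op}}\le1.\tag{4}
$$
Here $N_{\mathrm a}$ and $N_{\mathrm w}$ are independent standard Gaussian vectors. The matrix $A$ is deterministic, and $A_{pq}=0$ if modulator $q$ is used in a later round than detector $p$.

A modulator value is any measurable function, with values in $[-K,K]$, of its cell's inputs, its cell's readings from earlier rounds, and private randomness. An output is any measurable function of everything its cell has seen. The whole design may depend on $\Psi$ in any way.

Write $\hat\Psi$ for the output vector and $\|Y\|_{\mathrm{rms}}^2=\mathbb E\|Y\|^2/n$. The Mean Squared Error (MSE) and the energy of the design are
$$
\mathrm{MSE}=\|\hat\Psi-\Psi(x)\|^2_{\mathrm{rms}},\qquad\mathcal E=\|z\|_{\mathrm{rms}}^2.
$$

### 2.3. Discussion

Energy also counts components. A design whose modulators have range $[-1,1]$ needs at least $n\mathcal E$ of them. Conversely, $m$ copies of a value $y$, merged by a passive combiner, act as one modulator emitting $\sqrt m\,y$.

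The condition $\|A\|_{\mathrm{op}}\le1$ says that the optics do not amplify. Some such condition is needed, since otherwise rescaling removes $N_{\mathrm w}$. Allowing $\|A\|_{\mathrm{op}}\le A_{\max}$ merely replaces $\sigma_{\mathrm w}$ by $\sigma_{\mathrm w}/A_{\max}$.

The model includes Designs A and B with passive layers, clipped signals and fixed numbers of copies. It also includes per-neuron bit slicing and residue encodings, optical skip connections, and retrained weights.

**Limitations of the model.** Only emitted optical energy is counted. The noise does not depend on the signal, and $A$ does not depend on the data. Since the MSE is divided by $n$, the results are informative when the number of outputs is proportional to the width.

## 3. Results—Design C

### 3.1. Reducing the noise in feed-forward ONNs (Design C)

Collect the source signals in $S$ and the sink signals in $U$, and write $X=(S,U)$. A centered hidden activation equals $\alpha_vU_v+S_v$. Substituting this layer by layer turns the NN into the system
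$$
U=TS,\qquad S=\psi(x,U).\tag{5}
$$
Here $T$ is a deterministic matrix whose norm is bounded in terms of $L$ and $\Lambda$. Its block row $T_\ell$, which gives $U^{(\ell)}$, involves only the layers before $\ell$. The map $\psi$ acts coordinatewise. It returns $x_v$ at an input neuron, and at a hidden neuron it is the function that expresses $S_v$ in terms of $U_v$.

Let $H=(-T\;\;I)$, so that $HX=0$. Given $\kappa\in(0,1)$, let $G$ be the positive diagonal matrix with
$$
G_{tt}^2=\frac{\lambda_t+\kappa}{s_t+\kappa}.
$$
Let $P_H$ be the orthogonal projection onto the row space of $HG^{-1}$, let $\theta$ be the minimizer in (1), and put
$$
A_0=I-(1+\theta)P_H.
$$
The eigenvalues of $A_0$ are $1$ and $-\theta$, so it is passive.

Design C has one cell per neuron. The operation $\mathrm{Pass}_\ell(Y,m')$ sends $\sqrt{m'}\,Y$ from the layers before $\ell$ through $T_\ell/\max(1,\|T\|_{\mathrm{op}})$, and rescales the readings. It gives the cells of layer $\ell$ the vector $T_\ell Y$ with an error of rms norm $O(1/\sqrt{m'})$.

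> **Algorithm 1 (Design C).** Fix a brightness $m\ge1$.
>
> 1. *Predict.* For $\ell=1,\dots,L$, set $\tilde U^{(\ell)}=\mathrm{Pass}_\ell(\tilde S,m^{2/3})$, where $\tilde S=\psi(x,\tilde U)$ is evaluated as its arguments become available. Put $\tilde X=(\tilde S,\tilde U)$.
> 2. *Reflect.* Send $z_0=\sqrt m\,G\tilde X$ through $A_0$. Coordinate $t$ of the reading $r_0$ goes to the cell that emitted coordinate $t$. Set
> $$X'=(S',U')=\frac{G^{-1}(r_0+\theta z_0)}{(1+\theta)\sqrt m}.$$
> 3. *Correct.* For $\ell=1,\dots,L$, set $\hat U^{(\ell)}=U'^{(\ell)}+\mathrm{Pass}_\ell(\hat S-S',m^{4/3})$, where $\hat S=\psi(x,\hat U)$.
> 4. Return $\hat\Psi=\mathbb E\Psi+\hat U^{(L)}$.
>
> Each emitted value is centered and clipped to $[-K,K]$. The receiving cells add back the known effect of the centering.

**Theorem 1.** *Let $\Delta>0$. For every sufficiently small $\epsilon>0$ there is a $K$ with the following property. For every NN that satisfies (2), of any width, Algorithm 1 with suitable $m$ and $\kappa$ is a $K$-design with*
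$$
\mathrm{MSE}\le\epsilon^2,\qquad\mathcal E\le\frac{\sigma_*^2\,\Gamma(\Psi)^2+\Delta}{\epsilon^2}.
$$

### 3.2. Idea behind Design C

The cells can enforce the second equation in (5) exactly. Bright light is needed only to find out by how much a prediction violates the first. The matrix $A_0$ fixes the scaled vectors that satisfy this equation and reverses the violating component. For $\theta=1$, the returned light differs from the emitted light by twice that component, which explains the factor $1/2$ in (3). Taking $\theta<1$ attenuates the relevant modulator noise.

The mean slopes $\alpha_v$ are built into the interferometer. The linear part of an activation is therefore never detected and re-emitted at full brightness, as it is in Design B.

### 3.3. Proof of Theorem 1

Constants $C$ in this proof depend only on $L,\Lambda,\kappa$ and the noise levels. We ignore centering and clipping until the last step.

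For a vector $e$, let $U[e]$ solve $U[e]=T\psi(x,U[e])+e$. Solving layer by layer shows that $U[e]$ is unique and $C$-Lipschitz in $e$. Also, $U[0]=U$.

#### 3.3.1. The three phases

The prediction is $\tilde U=U[e_1]$ with $\|e_1\|_{\mathrm{rms}}\le Cm^{-1/3}$. Hence $\|\tilde X-X\|_{\mathrm{rms}}\le Cm^{-1/3}$.

Since $A_0+\theta I=(1+\theta)(I-P_H)$, the reflection gives
$$
X'=G^{-1}(I-P_H)G\tilde X+\frac{G^{-1}(\sigma_{\mathrm a}A_0N_{\mathrm a}+\sigma_{\mathrm w}N_{\mathrm w})}{(1+\theta)\sqrt m},
$$
with the noise vectors of that round. From $P_HGX=0$ we get $\|X'-X\|_{\mathrm{rms}}\le Cm^{-1/3}$. From $HG^{-1}(I-P_H)=0$ and $HG^{-1}A_0=-\theta HG^{-1}$ we get
$$
HX'=H\xi,\qquad\xi=\frac{G^{-1}(\sigma_{\mathrm w}N_{\mathrm w}-\theta\sigma_{\mathrm a}N_{\mathrm a})}{(1+\theta)\sqrt m}.
$$
The $\xi_t$ are independent centered Gaussians, independent of $x$, with variances $\sigma_*^2/(4mG_{tt}^2)$.

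The correction satisfies $\hat U=T\hat S+HX'+e_3$ with $\|e_3\|_{\mathrm{rms}}\le Cm^{-2/3}$. Thus
$$
\hat U=U[H\xi+e_3].\tag{6}
$$
The prediction error has dropped out. It follows that $\|\hat S-S\|_{\mathrm{rms}}\le Cm^{-1/2}$, and so $\|\hat S-S'\|_{\mathrm{rms}}\le Cm^{-1/3}$.

#### 3.3.2. Error and energy

Let $\dot U$ solve the linearized system $\dot U=T\,\partial_U\psi(x,U)\,\dot U+H\xi$. By Taylor's theorem,
$$
U+\dot U=U[H\xi+e],\qquad\|e\|^2\le C\sum_v\dot U_v^4.
$$
Given $x$, each $\dot U_v$ is a centered Gaussian of variance at most $C/m$. Hence $\|e\|_{\mathrm{rms}}\le C/m$, and (6) gives $\|\hat U-U-\dot U\|_{\mathrm{rms}}\le Cm^{-2/3}$.

In the linearized system, the variable $\xi_t$ of a source changes $y_v$ by $-\xi_t$. That of a hidden sink affects later layers only by changing $S_v$ by $\rho_v\xi_t$. That of an output sink is added to the output. Therefore $\dot U^{(L)}=\sum_t\pm\xi_tk_t$.

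Put $\Gamma_\kappa=\frac1{2n}\sum_t(s_t+\kappa)(\lambda_t+\kappa)$. Both $\sum_t\lambda_t^2/G_{tt}^2$ and $\sum_ts_t^2G_{tt}^2$ are at most $2n\Gamma_\kappa$. The first and third phases use energy at most $Cm^{2/3}$. We conclude that
$$
\sqrt{\mathrm{MSE}}\le\sigma_*\sqrt{\frac{\Gamma_\kappa}{2m}}+Cm^{-2/3},\qquad\sqrt{\mathcal E}\le\sqrt{2m\Gamma_\kappa}+Cm^{1/3}.
$$

Take $m=(1+\kappa)\sigma_*^2\Gamma_\kappa/(2\epsilon^2)$, and note that $\kappa^2/2\le\Gamma_\kappa\le C$. For small $\epsilon$, uniformly over the NNs,
$$
\mathrm{MSE}\le\frac{\epsilon^2}{1+\kappa/2},\qquad\epsilon^2\mathcal E\le(1+2\kappa)\sigma_*^2\Gamma_\kappa^2.
$$
As $\kappa\to0$, $\Gamma_\kappa\to\Gamma$ uniformly. We can thus choose $\kappa$ in advance so that the last bound is at most $\sigma_*^2\Gamma^2+\Delta/2$.

#### 3.3.3. Bounded range

The design has $2L+1$ rounds and $O(L)$ ports per cell. Centering does not change the output or increase the energy.

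For fixed $\epsilon$, each emitted value is a Lipschitz function of $(x,N_{\mathrm a},N_{\mathrm w})$, with a constant independent of the NN. The centered values are therefore uniformly sub-Gaussian [18], and the rms norm of their excess over $[-K,K]$ tends to zero uniformly as $K\to\infty$. Clipping and all cell operations are Lipschitz. By induction over the rounds, the changes that clipping causes in $z$ and $\hat\Psi$ also tend to zero in rms norm. A sufficiently large $K$ completes the proof. $\square$

## 4. Results—Optimality of Design C

### 4.1. A lower bound for all designs

Some assumption on the NN is necessary. If all weight matrices are diagonal, then the cells can evaluate $\Psi$ without any light.

Let $x'$ be an independent copy of $x$, let $\tau$ be independent and uniform on $[0,1]$, and put $\tilde x=\tau x+\sqrt{1-\tau^2}\,x'$. In this section a tilde denotes evaluation at $\tilde x$. Let $J_{vw}=\partial u_v/\partial y_w$ if $v$ lies in a later layer than $w$, and $J_{vw}=0$ otherwise. Define the *overlap* $\mu_v\geq0$ of neuron $v$ by
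$$
\mu_v^4=\mathbb E\sum_{w\ne v}\Big(J_{vw}^4+J_{wv}^4+\langle a_v,\tilde a_w\rangle^4+\langle c_v,c_w\rangle^4\Big).
$$
A sequence of NNs $\Psi_n$ with widths $n\to\infty$ is *delocalized* if $\frac1n\sum_v\mu_v^4\to0$. Informally, a typical neuron neither strongly influences nor duplicates any single other neuron. One layer with a normalized Hadamard matrix is an example, and Section 5 gives deep examples.

**Theorem 2.** *Let $(\Psi_n)$ satisfy (2) and be delocalized. Fix $K$ and $\epsilon\in(0,1)$. Every sequence of $K$-designs with $\mathrm{MSE}\le\epsilon^2$ has energies that satisfy*
$$
\liminf_{n\to\infty}\Big(\frac{\epsilon\sqrt{\mathcal E_n}}{\sigma_*}-\Gamma(\Psi_n)\Big)\ge-C\epsilon^{1/3}.
$$
*The constant $C$ depends only on $L$ and $\Lambda$.*

Because $C$ does not depend on $K$, the two theorems combine as follows.

**Corollary 1 (Minimum energy).** *Let $(\Psi_n)$ satisfy (2) and be delocalized, with $\Gamma(\Psi_n)\to\Gamma$. Let $\mathcal E_n^*(\epsilon,K)$ be the infimum of the energy over $K$-designs with $\mathrm{MSE}\le\epsilon^2$. Then*
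$$
\lim_{\epsilon\to0}\,\lim_{K\to\infty}\,\limsup_{n\to\infty}\ \epsilon^2\,\mathcal E_n^*(\epsilon,K)=\sigma_*^2\Gamma^2,
$$
*and the same holds with $\liminf$ in place of $\limsup$.*

### 4.2. Idea behind Theorem 2

In a delocalized NN, a perturbation at one neuron spreads over many. A cell can amplify a perturbation but cannot spread it, so only the optics can turn a concentrated perturbation into a spread-out one. Lemma 2 expresses this conversion as a commutator. It bounds the commutator by the emitted signal times the sensitivity of the output to the noise. Distinct terminals are almost uncorrelated, so the same light cannot pay for two of them.

### 4.3. Proof of Theorem 2

We use three standard facts about $C^1$ functions of a standard Gaussian vector that are square integrable together with their gradients [17, Chapter 2].

- **(G1)** $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$.
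- **(G2)** $\operatorname{Cov}(\varphi_1,\varphi_2)=\mathbb E\langle\nabla\varphi_1(x),\nabla\varphi_2(\tilde x)\rangle$.
- **(G3)** For a matrix-valued $M$ and a vector-valued $Y$,
$$|\mathbb E\operatorname{tr}(M^\intercal\nabla Y)|^2\le\mathbb E\|Y\|^2\cdot\mathbb E\Big(\|M\|_{\mathrm F}^2+\sum_i\|\partial_iM\|_{\mathrm F}^2\Big).$$

The last is Gaussian integration by parts followed by the $L^2$ bound for the divergence.

It suffices to prove the inequality along each nonprincipal ultrafilter on the sequence. Fix one. All limits and $o(\cdot)$ terms in this section are taken along it.

#### 4.3.1. Reduction to smooth designs

**Lemma 1.** *For every $K$ and $\eta>0$ there is a $K'$, independent of $n$, with the following property. Any $K$-design can be modified so that each cell uses one standard Gaussian $\zeta_c$ as its private randomness, and all cell functions are $C^2$ with first and second derivatives bounded by $K'$. The modification increases $\mathcal E$ and $\sqrt{\mathrm{MSE}}$ by at most $\eta$.*

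This is proved in Appendix A.1. Since $\eta$ can be sent to zero at the end, we may assume that the designs are smooth in this sense. Every signal is then a function of the Gaussian vector $\omega=(x,\zeta,N_{\mathrm a},N_{\mathrm w})$. The vector of all signals is Lipschitz in $\omega$, uniformly in $n$.

Index vectors and matrices by all ports, padding with zeros. Let $\Phi(\omega)$ be the Jacobian of the cell functions, from inputs and readings to modulator values and outputs. It is block diagonal with one block per cell. Both $\|\Phi\|_{\mathrm{op}}$ and $\|\partial\Phi\|_{\mathrm F}$ are bounded uniformly in $n$, where $\partial$ is the derivative in any unit direction of $\omega$.

By causality, the series
$$
R=\Phi+\Phi A\Phi+\Phi A\Phi A\Phi+\cdots
$$
has at most $K+1$ nonzero terms. It is the total derivative of the modulator values and outputs with respect to the inputs and to additive perturbations of the readings.

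#### 4.3.2. A conservation law

Let $V=(V_n(\omega))$ be a sequence of random vectors, indexed by ports, with $\sup_{n,\omega}\|V_n\|<\infty$. Call it

- *slow* if $V_n$ is $C^1$ and $\mathbb E\|\nabla V_n\|_{\mathrm{op}}^2\to0$;
- *flat* if $\max_p\mathbb EV_{n,p}^2\to0$;
- *neutral* if $\mathbb E\langle V_n,V_n'\rangle\to0$ for every slow and flat $V'$.

Fix positive thresholds $\eta_n\to0$. For a deterministic vector $g$, let $[g]$ be $g$ with all entries of absolute value at most $\eta_n$ set to zero.

**Lemma 2.** *Let $h$ be supported on the inputs and $k$ on the outputs. Suppose that one of them is slow and flat and that the other is neutral. Let $g$ be the modulator part of $\mathbb E[Rh]$, and $\gamma$ the detector part of $\mathbb E[R^\intercal k]$. Then*
$$
|\mathbb E\langle k,Rh\rangle|\le\|[A^\intercal\gamma]\|\,\|[g]\|+\|[\gamma]\|\,\|[Ag]\|+o(1).
$$

*Proof.* Let $\mathcal H$ be the Hilbert space of $L^2$-bounded sequences of random port vectors, with inner product $\lim\mathbb E\langle V_n,V_n'\rangle$, modulo sequences of norm zero. The matrices $A$ and $\Phi$ act on it as bounded operators, and $\mathbb E$ acts as an orthogonal projection.

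Let $Q$ be the orthogonal projection onto the closed subspace on which $\max_p\mathbb EV_p^2\to0$, and let $P=I-Q$. Let $\Pi$ be the orthogonal projection onto the closure of the slow sequences. Recall that an orthogonal projection commutes with an operator if its range is invariant under that operator and its adjoint.

*Step 1: the projection $Q$.* The blocks of $\Phi$ have bounded size, so $\Phi$ and $\Phi^\intercal$ preserve the range of $Q$. So do $\mathbb E$ and restriction to a deterministic set of ports. All of these commute with $Q$ and $P$.

*Step 2: the projection $\Pi$.* Deterministic sequences are slow, so $\mathbb E\Pi=\Pi\mathbb E=\mathbb E$. Both $A$ and $A^\intercal$ preserve slowness, and hence commute with $\Pi$.

If $V$ is slow, then $V-\mathbb EV$ is flat by (G1). Thus $PV=P\mathbb EV$ is deterministic, and $QV=V-P\mathbb EV$ has a slow and flat representative. It follows that
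$$
\Pi Q=Q\Pi,\qquad P\Pi=P\,\mathbb E,\tag{7}
$$
and that $\Pi QV'=0$ for every neutral $V'$.

*Step 3: $\Pi$ commutes with $\Phi Q$.* Let $V$ be slow and flat. Applying (G1) to each $V_p^2$ gives
$$
\mathbb E\|V\|_\infty^4\le\sum_p(\mathbb EV_p^2)^2+4\sum_p\mathbb E\big[V_p^2\|\nabla V_p\|^2\big]\le C\max_p\mathbb EV_p^2+C\,\mathbb E\|\nabla V\|_{\mathrm{op}}^2\to0.
$$
The block structure gives $\|(\partial\Phi)V\|\le\sqrt K\,\|\partial\Phi\|_{\mathrm F}\|V\|_\infty$. By the product rule, $\Phi V$ is slow, and so is $\Phi^\intercal V$. Together with Step 2, this shows that $\Pi$ commutes with $\Phi Q$ and with its adjoint $\Phi^\intercal Q$.

*Step 4: the identity.* The vectors $\delta=Rh$ and $\beta=R^\intercal k$ satisfy
$$
\delta=\Phi(A\delta+h),\qquad\beta=\Phi^\intercal(A^\intercal\beta+k).
$$
Apply $\Pi Q$, and write a bar for the image under $\Pi$. By Steps 1–3,
$$
Q\bar\delta=\Phi Q(A\bar\delta+\bar h),\qquad Q\bar\beta=\Phi^\intercal Q(A^\intercal\bar\beta+\bar k).
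$$
Hence $\langle Q\bar\beta,A\bar\delta+\bar h\rangle=\langle A^\intercal\bar\beta+\bar k,Q\bar\delta\rangle$ in $\mathcal H$. Rearranging,
$$
\langle\Pi Qk,\delta\rangle-\langle\beta,\Pi Qh\rangle=\langle\bar\beta,(AP-PA)\bar\delta\rangle.
$$
By hypothesis, one term on the left vanishes and the other inner product equals $\langle k,Rh\rangle$. By (7) and Step 1, the right side equals
$$
\langle\mathbb E\beta,(AP-PA)\mathbb E\delta\rangle=\langle PA^\intercal\gamma,Pg\rangle-\langle P\gamma,PAg\rangle.
$$
Finally, $g-[g]$ is flat, so $\|Pg\|\le\lim\|[g]\|$. The same holds for the other three vectors, and Cauchy–Schwarz completes the proof. $\square$

#### 4.3.3. Terminals of a delocalized NN

For a terminal $t$, put $h_t(x)=\mathbb E[\nabla X_t(\tilde x)\mid x]$. By (G2),
$$
\mathbb E[(\nabla_xz)\,h_t]=\mathbb E[X_tz].\tag{8}
$$

**Lemma 3.** *Let $t$ be a terminal of neuron $v$. The following hold with $C=C(L,\Lambda)$.*

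1. *For $t'\ne t$, $\;|\mathbb EX_tX_{t'}|+|\mathbb E\langle k_t,k_{t'}\rangle|\le C\mu_v$.*
2. *$|\mathbb E\langle k_t,(\nabla\Psi)h_t\rangle-s_t^2\lambda_t^2|\le C\mu_v$.*
3. *Along any sequence of terminals with $\mu_v\to0$, one of $h_t,k_t$ is slow and flat, and the other is neutral.*

*Proof.* Let $D_j$ be the diagonal matrix of the $f_w'(u_w)$ in hidden layer $j$. Put $M_{\ell\ell}=I$ and
$$
M_{\ell j}=W^{(\ell)}D_{\ell-1}\cdots D_{j+1}W^{(j+1)},\qquad\ell>j.\tag{9}
$$
For a derivative in a unit direction, $\|\partial D_j\|_{\mathrm F}\le C$, so
$$
\|(\partial D_j)V\|\le C\|V\|_\infty.\tag{10}
$$

If $v$ lies in layer $\ell$, then $a_v=M_{\ell0}^\intercal e_v$ and $c_v=M_{L\ell}e_v$. When these are differentiated, each $\partial D_j$ acts on a vector with entries $J_{vw}$ or $J_{wv}$. By (10),
$$
\mathbb E\|\nabla a_v\|_{\mathrm{op}}^2+\mathbb E\|\nabla c_v\|_{\mathrm{op}}^2\le C\mu_v^2.\tag{11}
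$$

For hidden $v$, let $D_\ell^v$ be $D_\ell$ with entry $v$ set to zero, and define the bounded variables
$$
Y_1=\|c_v\|^2,\qquad Y_2=\langle a_v,\tilde a_v\rangle,\qquad Y_3=c_v^\intercal M_{L\ell}D_\ell^vM_{\ell0}\tilde a_v.
$$
Then
$$
\langle c_v,(\nabla\Psi)\tilde a_v\rangle=(\rho_v+\alpha_v)Y_1Y_2+Y_3.\tag{12}
$$

The gradient of each $Y_i$ in $(x,x')$ has $L^2$ norm at most $C\mu_v$. For $Y_1$ and $Y_2$ this follows from (11). For $Y_3$, (11) handles the derivatives of $c_v$ and $\tilde a_v$. In the remaining terms, the differentiated diagonal matrix is adjacent to a vector with entries $\langle c_w,c_v\rangle$ if its layer is at least $\ell$, and $\langle a_w,\tilde a_v\rangle$ otherwise. Only $w\ne v$ contributes, and $(x,\tilde x)$ is exchangeable, so (10) gives the claim.

By (G1), each $Y_i$ is within $C\mu_v$ of $\mathbb E[Y_i\mid\tau]$ in $L^2$. Each of $x$ and $\tilde x$ is by itself independent of $\tau$. Hence, for a bounded function $\varphi$ of $x$ alone or of $\tilde x$ alone,
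$$
\mathbb E[\varphi Y_i]=\mathbb E\varphi\,\mathbb EY_i+O(\mu_v).\tag{13}
$$
Also, $Y_1$ is within $C\mu_v$ of the constant $\mathbb EY_1$ in $L^2$.

*Part 1.* If $t'$ belongs to a neuron $w\ne v$, then (G2) bounds the first quantity by $C\,\mathbb E|\langle a_v,\tilde a_w\rangle|$. The second is at most $C\,\mathbb E|\langle c_v,c_w\rangle|$. Both are $O(\mu_v)$. For the two terminals of one hidden neuron, the quantities are $|\mathbb E[\rho_vY_2]|$ and $|\mathbb E[\rho_vY_1]|$, which are $O(\mu_v)$ by (13).

*Part 2.* For an input source, $h_t=e_v$ and the claim holds with no error. For an output sink it holds with no error by (G2). For a hidden sink, (12) and (13) give
$$
\mathbb E\big[\rho_v(\rho_v+\alpha_v)Y_1Y_2+\rho_vY_3\big]=\mathbb E[\rho_v^2Y_1]\,\mathbb EY_2+O(\mu_v).
$$
For a hidden source they give
$$
\mathbb E\big[\tilde\rho_v(\rho_v+\alpha_v)Y_1Y_2+\tilde\rho_vY_3\big]=\mathbb EY_1\,\mathbb E[\rho_v\tilde\rho_vY_2]+O(\mu_v).
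$$
By (G2), the main term is $\lambda_t^2s_t^2$ in both cases.

*Part 3.* Along the ultrafilter, we may assume that the terminals are all of one type. For a source, $k_t=c_v$ is slow by (11), and flat because its entries are among the $J_{wv}$. For a sink, $h_t=\mathbb E[\tilde a_v\mid x]$ is slow and flat for the same reasons, by Jensen's inequality.

The other vector is $e_v$, $\rho_vc_v$ or $\mathbb E[\tilde\rho_v\tilde a_v\mid x]$. The first is neutral by the definition of flatness. Now let $V$ be slow. By (11) and (G1), the variables $\langle V,c_v\rangle$ and $\langle V,\tilde a_v\rangle$ are within $o(1)$ in $L^2$ of their conditional means given $\tau$. Since $\rho_v$ and $\tilde\rho_v$ have conditional mean zero, the other two vectors are neutral as well. $\square$

#### 4.3.4. Summing over the terminals

The signals $X_t$ are linearly dependent, so Bessel's inequality does not apply to them. An elementary variant applies to the large correlations, which are all that Lemma 2 requires.

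**Lemma 4.** *Let $(E_t)$ be finitely many unit vectors in a Hilbert space with $|\langle E_t,E_{t'}\rangle|\le\nu$ for $t\ne t'$. If $\|Y\|\le C_0$ and $2\nu C_0^2\le\eta^2$, then*
$$
\sum_{t:\,|\langle Y,E_t\rangle|>\eta}\langle Y,E_t\rangle^2\le\Big(1+\frac{2\nu C_0^2}{\eta^2}\Big)\|Y\|^2.
$$

*Proof.* Suppose that the sum has $N$ terms. The corresponding Gram matrix has norm at most $1+N\nu$, so the sum is at most $(1+N\nu)\|Y\|^2$. It is also at least $N\eta^2$, which forces $N\le2C_0^2/\eta^2$. $\square$

By delocalization, there are positive numbers $\mu=\mu(n)\to0$ such that $\mu_v\le\mu$ for all but $o(n)$ neurons. Take $\eta_n=\mu^{1/3}$ and $\kappa=\epsilon^{1/3}$. Let $\mathcal G$ be the set of terminals with $\mu_v\le\mu$ and $s_t,\lambda_t\ge\kappa$. With $C=C(L,\Lambda)$,
$$
\sum_{t\in\mathcal G}s_t\lambda_t\ge2n\Gamma(\Psi_n)-C\kappa n-o(n).
$$
Put
$$
M=\sum_{t\in\mathcal G}\frac{k_th_t^\intercal}{s_t\lambda_t},\qquad\Xi=\mathbb E\operatorname{tr}(M^\intercal\nabla_x\hat\Psi)=\sum_{t\in\mathcal G}\frac{\mathbb E\langle k_t,Rh_t\rangle}{s_t\lambda_t}.
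$$

*Accuracy makes $\Xi$ large.* Consider the two matrices with columns $k_t$ and $h_t$. Each consists of at most $2L$ blocks. A block is a product, or a conditional average of products, of weight matrices, their transposes and the (possibly centered) matrices $D_j$. The operator norms of these matrices and the Frobenius norms of their partial derivatives are therefore at most $C$. Hence
$$
\|M\|_{\mathrm F}^2+\sum_i\|\partial_iM\|_{\mathrm F}^2\le Cn\kappa^{-4}.
$$
Apply (G3) in the variable $x$ to $\hat\Psi-\Psi$, and use part 2 of Lemma 3. This gives
$$
\Xi\ge\sum_{t\in\mathcal G}s_t\lambda_t-C\epsilon\kappa^{-2}n-o(n)\ge2n\Gamma(\Psi_n)-C\epsilon^{1/3}n-o(n).\tag{14}
$$

*Energy and noise make $\Xi$ small.* Let $B(x)$ be the output-by-detector block of $\mathbb E[R\mid x]$, and put
$$
g_t=\mathbb E[X_tz]/s_t,\qquad\gamma_t=\mathbb E[B^\intercal k_t]/\lambda_t.
$$
By (8) and part 3 of Lemma 3, Lemma 2 applies along every sequence of terminals in $\mathcal G$. Choosing the worst terminal for each $n$ shows that its error term is uniform. Thus
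$$
\Xi\le\sum_{t\in\mathcal G}\Big(\|[A^\intercal\gamma_t]\|\,\|[g_t]\|+\|[\gamma_t]\|\,\|[Ag_t]\|\Big)+o(n).\tag{15}
$$

By part 1 of Lemma 3, the families $(X_t/s_t)$ and $(k_t/\lambda_t)$ satisfy the hypothesis of Lemma 4 with $\nu=C\mu/\kappa^2=o(\eta_n^2)$. Apply Lemma 4, with the first family, to each centered coordinate of $z$ and of $Az$. Their variances are bounded by (G1). Summing over the ports gives
$$
\sum_t\|[g_t]\|^2\le(1+o(1))n\mathcal E_n,\qquad\sum_t\|[Ag_t]\|^2\le(1+o(1))n\mathcal E_n.
$$
Put $B_1^2=\mathbb E\|B\|_{\mathrm F}^2$ and $B_2^2=\mathbb E\|BA\|_{\mathrm F}^2$. Apply Lemma 4, with the second family, to each column of $B$ and of $BA$. These columns are bounded, and we obtain
$$
\sum_t\|[\gamma_t]\|^2\le(1+o(1))B_1^2,\qquad\sum_t\|[A^\intercal\gamma_t]\|^2\le(1+o(1))B_2^2.
$$

Gaussian integration by parts gives $\mathbb E[\hat\Psi N_{\mathrm w}^\intercal\mid x]=\sigma_{\mathrm w}B$ and $\mathbb E[\hat\Psi N_{\mathrm a}^\intercal\mid x]=\sigma_{\mathrm a}BA$. Given $x$, the noise coordinates are orthonormal and centered. Bessel's inequality applied to $\hat\Psi-\Psi(x)$ therefore yields
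$$
\sigma_{\mathrm w}^2B_1^2+\sigma_{\mathrm a}^2B_2^2\le n\epsilon^2.
$$
Passivity gives $B_2\le B_1$. By (1), it follows that $B_1+B_2\le2\epsilon\sqrt n/\sigma_*$. Cauchy–Schwarz in (15) now shows that
$$
\Xi\le2n\,\epsilon\sqrt{\mathcal E_n}/\sigma_*+o(n).
$$
Comparing this with (14) proves Theorem 2. $\square$

## 5. Random NNs: Design B versus Design C

In this section all layers have size $n$. The weight matrices are independent, and either all are uniform on $SO(n)$ (*rotation weights*) or all have independent $\mathrm{Normal}(0,1/n)$ entries (*Gaussian weights*). We take $\Lambda\ge3$. The weights are drawn first, and the design may depend on them. Both propositions below are proved in Appendix A.2.

**Proposition 1.** *Almost surely, these NNs are delocalized for every choice of biases and of activation functions satisfying (2). This remains true after adding to the weights any matrices with bounded operator norm and squared Frobenius norm $o(n)$. All these choices may depend on the weights.*

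In particular, Theorem 2 applies after any training that changes the biases arbitrarily and changes the weights by bounded matrices of rank $o(n)$.

Now take zero biases and one activation function $f$, normalized by $\mathbb Ef(Z)=0$ and $\mathbb Ef(Z)^2=1$ for a standard Gaussian $Z$. Put $\alpha=\mathbb Ef'(Z)$ and $\chi=\mathbb Ef'(Z)^2$. To favor Design B, we let it use a different number $m_\ell$ of copies in each layer and average without additional noise.

**Proposition 2.** *For both kinds of weights, $\Gamma(\Psi_n)$ converges in probability to*
$$
\Gamma_{\mathrm C}=\frac12\Big(1+\chi^{(L-1)/2}+\big(\sqrt{1-\alpha^2}+\sqrt{\chi-\alpha^2}\big)\sum_{j=0}^{L-2}\chi^{j/2}\Big).
$$
*For rotation weights, as $n\to\infty$ and then $\min_\ell m_\ell\to\infty$, the smallest limit of $\mathcal E\cdot\mathrm{MSE}$ attainable by Design B is*
$$
(\sigma_{\mathrm w}^2+\sigma_{\mathrm a}^2)\,\Gamma_{\mathrm B}^2,\qquad\Gamma_{\mathrm B}=\sum_{j=0}^{L-1}\chi^{j/2}.
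$$

Setting $\alpha=0$ in the formula for $\Gamma_{\mathrm C}$ gives $\Gamma_{\mathrm B}$. Together with (1), this yields the following.

**Corollary 2.** *For these NNs with rotation weights, Design B attains the minimum energy to leading order if and only if $\sigma_{\mathrm a}\le\sigma_{\mathrm w}$ and either $L=1$ or $\alpha=0$.*

Every nonconstant monotone activation function has $\alpha\ne0$. For the normalized $\tanh$, numerical integration gives $\alpha^2\approx0.930$ and $\chi\approx1.178$. With $L=7$ we get $\Gamma_{\mathrm B}\approx9.07$ and $\Gamma_{\mathrm C}\approx4.15$, an energy ratio of about $4.8$. The ratio $\sigma_{\mathrm a}/\sigma_{\mathrm w}=0.15/0.08$, at the edge of the ranges reported in [1], contributes a further factor of about $1.45$.

For nonlinear $f$ we have $\chi>1$. Since $\Gamma_{\mathrm C}^2\ge\chi^{L-1}/4$, the optimal constant itself grows exponentially with the depth for these NNs.

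## 6. Discussion & Conclusion

For wide delocalized NNs satisfying (2), the least energy of a design in the model of Section 2 is $\sigma_*^2\Gamma^2/\epsilon^2$ to leading order. Coding within bounded cells cannot change the exponent that averaging achieves. The constant can in general be improved, and Design C attains the best one without retraining. The quantity $\Gamma$ involves only first and second moments of forward and backward signals, so it could also serve as an energy penalty during training.

The scope of the result should be kept in mind. The lower bound gives no rate of convergence in $n$, and it does not cover cells or numbers of rounds that grow with the width. Design C uses one interferometer that joins all layers, and its two dim phases are negligible only at high accuracy. Further research could address finite widths, non-Gaussian data, nonsmooth activations such as ReLU, and the losses and calibration errors of that interferometer.

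## Appendix A

### A.1. Proof of Lemma 1

All estimates below are uniform in $n$ and in the design.

*Bounding the outputs.* Clip output $i$ to $\mathbb E\Psi_i+[-K_1,K_1]$. This increases $\sqrt{\mathrm{MSE}}$ by at most the rms norm of the excess of $\Psi$ over these intervals. The variables $\Psi_i-\mathbb E\Psi_i$ are uniformly sub-Gaussian, so the increase is small for large $K_1$. From now on, outputs are measured relative to $\mathbb E\Psi_i$.

*Discretizing the cells.* For $h=1/N$ with $N$ a positive integer, partition $\mathbb R$ into intervals of length $h$ covering $[-N,N]$ and two half-lines. Modify each cell as follows. It replaces each input or reading $r$ by a fresh sample $r^\circ$ of a standard Gaussian conditioned on the part containing $r$. It runs its old program on these samples, and rounds its results toward zero to multiples of $h$.

Couple this design to the old one. Give the old design the input $x^\circ$, which is standard Gaussian, together with the same $N_{\mathrm a}$ and the same program randomness. Given the joint past, the readings of a round are independent across ports within each design. They have variance $\sigma_{\mathrm w}^2$, with means $m_p$ in the old design and $m_p'$ in the new one. The total variation distance between the old reading and the resampled new reading is at most
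$$
|m_p-m_p'|/\sigma_{\mathrm w}+d_h(m_p).
$$
Here $d_h(m)\le1$ is the distance between $\mathrm{Normal}(m,\sigma_{\mathrm w}^2)$ and its resampled version. It tends to zero locally uniformly in $m$ as $h\to0$. Since $\mathbb E\sum_pm_p^2\le Cn$, we have $\frac1n\sum_p\mathbb Ed_h(m_p)=o_h(1)$.

Use a maximal coupling at each port. Let $nq_j$ be the expected number of cells with a mismatch before round $j$, so that $q_1=0$. Cells without a mismatch emit values that differ by at most $h$, and all other emitted values differ by at most $2K$. Because $\|A\|_{\mathrm{op}}\le1$, it follows that $\mathbb E\sum_p(m_p-m_p')^2\le Cn(q_j+h^2)$. Hence
$$
q_{j+1}\le q_j+C\sqrt{q_j+h^2}+o_h(1).\tag{16}
$$
There are only $K$ rounds, so all $q_j$ tend to zero with $h$. So do the rms differences between the two vectors $z$, between the two outputs, and between $\Psi(x)$ and $\Psi(x^\circ)$. Fix a sufficiently small $h$.

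*Smoothing.* Once its randomness is fixed, a discretized cell is one of a bounded number of causal lookup tables. Select the table, with the correct probabilities, by the position of one Gaussian $\zeta_c$ in a partition of $\mathbb R$ into intervals. Each cell function is now bounded and piecewise constant, with boundedly many breakpoints in each argument.

Convolve it with a smooth product probability kernel of radius $h'$. This preserves its range and the set of arguments on which it depends. Its first and second derivatives are then bounded in terms of $K$, $K_1$ and $h'$.

Couple the smoothed design to the discretized one, with the same $x,\zeta,N_{\mathrm a}$ and maximally coupled readings. Count a cell as mismatched also if one of its arguments in the discretized design lies within $h'$ of a breakpoint. Every argument has a bounded density, so this has probability at most $Ch'$. The argument for (16) gives $q_1\le Ch'$ and $q_{j+1}\le q_j+C\sqrt{q_j}+Ch'$. Taking $h'$ small completes the proof. $\square$

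### A.2. Proofs of Section 5

In the Gaussian case, truncate the singular values of each weight matrix at $3$. Almost surely this changes nothing for large $n$. The truncation preserves rotation invariance and is $1$-Lipschitz in Frobenius norm. For both kinds of weights, any function $\varphi$ of the weights that is $1$-Lipschitz in Frobenius norm thus satisfies [18, 19]
$$
\mathbb P\big[|\varphi-\mathbb E\varphi|>a\big]\le2e^{-cna^2},\qquad a>0.\tag{17}
$$

#### A.2.1. Proof of Proposition 1

Fix deterministic diagonal matrices $D_j,\tilde D_j$ with entries in $[-\Lambda,\Lambda]$, and define $M_{\ell j},\tilde M_{\ell j}$ by (9). Let $Y$ be one of
$$
M_{\ell j}\ \ (\ell>j),\qquad M_{\ell0}\tilde M_{j0}^\intercal,\qquad M_{L\ell}^\intercal M_{Lj}.
$$
If $\ell\ne j$, then some weight matrix occurs exactly once in $Y$, and so $\mathbb EY=0$. If $\ell=j$, then $\mathbb EY$ is a multiple of $I$ by rotation invariance.

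Let $\|\cdot\|_4$ be the entrywise $4$-norm. The matrix $Y$ is $C$-Lipschitz in Frobenius norm, both in the weights and in the diagonal matrices. By (17), each entry has fourth central moment $O(n^{-2})$. Hence $\mathbb E\|Y-\mathbb EY\|_4\le C$.

Apply (17) to $\|Y-\mathbb EY\|_4$ with $a$ a large multiple of $\sqrt{\log n}$. Take a union bound over the $e^{O(n\log n)}$ choices of diagonal entries from a grid of mesh $1/n$. By the Lipschitz property and the Borel–Cantelli lemma, almost surely for all large $n$,
$$
\sup_{D,\tilde D}\|Y-\mathbb EY\|_4^4\le C\log^2n.\tag{18}
$$

The terms in $\sum_v\mu_v^4$ are fourth powers of entries of such matrices $Y$, with the diagonal omitted when $\ell=j$. Therefore $\sum_v\mu_v^4=O(\log^2n)$ for all biases and activation functions.

A perturbation of the stated kind changes $Y$ by a matrix $Y'$ with $\|Y'\|_{\mathrm{op}}=O(1)$ and $\|Y'\|_{\mathrm F}^2=o(n)$, uniformly in $D,\tilde D$. Then $\|Y'\|_4^4\le\|Y'\|_{\mathrm{op}}^2\|Y'\|_{\mathrm F}^2=o(n)$. $\square$

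#### A.2.2. Proof of Proposition 2

We use the usual mean-field recursion [20]. Let $x,x'$ be independent inputs. Suppose that the Gram matrix of $y^{(\ell-1)}(x)$ and $y^{(\ell-1)}(x')$, divided by $n$, tends to $I_2$ in probability. Then the empirical law of the pairs $(u_v(x),u_v(x'))$ in layer $\ell$ tends in probability to $\mathrm{Normal}(0,I_2)$, together with its second moments. For Gaussian weights this is the law of large numbers. For rotations it follows by orthonormalizing two Gaussian vectors. The normalization of $f$ then carries the hypothesis to the next layer.

For bounded continuous $\varphi$ with $\mathbb E\varphi(Z)=0$, we obtain
$$
\mathbb E\,\frac1n\sum_v\big(\mathbb E_x\varphi(u_v)\big)^2=\mathbb E\,\frac1n\sum_v\varphi(u_v(x))\,\varphi(u_v(x'))\to0.
$$
So, for a uniformly chosen neuron $v$, the law of $u_v$ given the weights converges weakly in probability to that of $Z$. Each $u_v$ is $C$-Lipschitz in $x$, so its moments converge too. Thus $\alpha_v\to\alpha$ and $\mathbb E_x\rho_v^2\to\chi-\alpha^2$. Moreover, $s_t^2\to1$ for sinks. For hidden sources, $s_t^2\to\operatorname{Var}(f(Z)-\alpha Z)=1-\alpha^2$.

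For deterministic $D_j$ and $\ell<L$, averaging over the weights one matrix at a time gives
$$
\mathbb E[M_{L\ell}^\intercal M_{L\ell}]=(1+o(1))\prod_{j=\ell+1}^{L-1}\frac{\operatorname{tr}D_j^2}{n}\;I.
$$
In the NN, $\frac1n\operatorname{tr}D_j^2\to\chi$. By the uniform bound (18), $\|c_v\|^2\to\chi^{L-1-\ell}$ in probability for a uniformly chosen $v$ in layer $\ell$.

All these quantities are bounded, so we may substitute their limits in (3). The input layer contributes $\chi^{(L-1)/2}$ to $2\Gamma$, and the output layer contributes $1$. Hidden layer $\ell$ contributes $(\sqrt{1-\alpha^2}+\sqrt{\chi-\alpha^2})\chi^{(L-1-\ell)/2}$. Their sum is $2\Gamma_{\mathrm C}$.

With rotation weights, Design B adds independent Gaussian noise of variance $(\sigma_{\mathrm w}^2+\sigma_{\mathrm a}^2)/m_\ell$ to each coordinate of $u^{(\ell)}$. This is equivalent to adding it to $y^{(\ell-1)}$. The linearization of Section 3.3.2 gives, in the stated order of limits,
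$$
\mathrm{MSE}=(1+o(1))(\sigma_{\mathrm w}^2+\sigma_{\mathrm a}^2)\sum_{\ell=1}^L\frac{\chi^{L-\ell}}{m_\ell},\qquad\mathcal E=(1+o(1))\sum_{\ell=1}^Lm_\ell.
$$
By Cauchy–Schwarz, the product of the two sums is at least $\Gamma_{\mathrm B}^2$. This value is approached by taking $m_\ell$ asymptotically proportional to $\chi^{(L-\ell)/2}$. $\square$
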